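\documentclass[12pt]{article}
\usepackage[a4paper,margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\W}{\mathcal{W}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\G}{\Gamma}

\title{\textsc{characterizing the compromise core:\\ a proof without cases}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent For finite marriage markets with incomplete preferences, Kuvalekar (2023) shows that the compromise core is the largest refinement of the weak core that obeys three axioms. I give a simpler proof of the whole theorem. It involves no case distinctions and does not use the transitivity of covering. All it needs from the market is that the weak core is finite and that strict dominance is asymmetric.
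\end{abstract}

\section{Introduction}

When agents in a marriage market cannot rank all their potential partners, many matchings may be weakly stable. Some of them are dominated by others, but dominance can cycle, so discarding every dominated matching may leave nothing. Kuvalekar (2023) discards a matching only if it is \emph{covered}: a single rival dominates both it and everything that it dominates. What remains is the \emph{compromise core}. His main theorem identifies it as the largest refinement that obeys three axioms, called Include the Maximal Element (IM), Exclude the Bottom (EB) and Expansion from Triples (ET).

None of these axioms mentions covering. Why do they lead to it? A small example shows the reason.

\begin{example}
Suppose that $\nu$ dominates $\mu$, that $\mu$ dominates $\lambda$, and that $\nu$ and $\lambda$ are unranked. The compromise core of $\{\mu,\nu,\lambda\}$ is $\{\mu,\nu\}$. It would lose $\mu$ if $\mu$ ceased to dominate $\lambda$. It would also lose $\mu$ if $\nu$ came to dominate $\lambda$.
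\end{example}

Here $\lambda$ is a witness that protects $\mu$ against $\nu$. Whenever a refinement keeps a dominated matching, the axioms construct such a witness, each doing one job. ET produces $\lambda$, EB shows that $\mu$ dominates it, and IM shows that $\nu$ does not. That is one half of the theorem.

For the other half, I allow $\mu$ to be its own witness. The two clauses in the definition of covering then become one: a rival covers $\mu$ when it dominates every member of a set $D_T(\mu)$ that includes $\mu$. With this description, ET follows because no matching dominates itself, and nonemptiness follows by counting $D_T(\mu)$.

The original proof is already short, so the gain is modest in length. What disappears is the case analysis in each direction and the supporting lemma on transitivity. Section~\ref{sec:lit} compares the two proofs and credits the ideas I borrow. No earlier result is assumed.

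\section{Model}

I use the model of Kuvalekar (2023). The agents form a finite set $A$, partitioned into men and women. Each agent $i$ has a strict partial order $\succ_i$ on the set $O(i)$ made up of $i$ and the agents on the other side. A \emph{matching} is a map $\mu:A\to A$ with $\mu(i)\in O(i)$ and $\mu(\mu(i))=i$ for every $i$.

\begin{definition}
The \emph{weak core} $\W$ consists of the matchings $\mu$ for which no nonempty $S\subseteq A$ and matching $\nu$ satisfy $\nu(i)\in S$ and $\nu(i)\succ_i\mu(i)$ for every $i\in S$.
\end{definition}

\begin{definition}
For $\mu,\nu\in\W$, write $\nu\unrhd\mu$ if some $S\subseteq A$ has the following properties.\footnote{Properties (a) and (b) are the enforceability condition of Mauleon, Vannetelbosch and Vergote (2011).}
\begin{itemize}
\item[(a)] Whenever $\nu(i)\notin\{i,\mu(i)\}$, both $i$ and $\nu(i)$ lie in $S$.
\item[(b)] Whenever $\nu(i)=i\neq\mu(i)$, at least one of $i$ and $\mu(i)$ lies in $S$.
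\item[(c)] $\nu(S)=\mu(S)$.
\item[(d)] $\nu(i)\succ_i\mu(i)$ for some $i\in S$, and $\mu(i)\succ_i\nu(i)$ for no $i\in S$.
\end{itemize}
Write $\nu\rhd\mu$ if $\nu\unrhd\mu$ holds and $\mu\unrhd\nu$ fails. Throughout, ``dominates'' refers to this strict relation.
\end{definition}

Only two features of the model matter below. The set $\W$ is finite, and $\rhd$ is \emph{asymmetric}: $\nu\rhd\mu$ rules out $\mu\rhd\nu$. In particular, no matching dominates itself.

\section{Compromise Core}

\begin{definition}
Let $T\subseteq\W$ and $\mu,\nu\in T$. Then $\nu$ \emph{covers} $\mu$ in $T$ if $\nu\rhd\mu$, and $\nu\rhd\lambda$ for every $\lambda\in T$ with $\mu\rhd\lambda$. The \emph{compromise core} $\C(T)$ consists of the members of $T$ that are not covered in $T$.\footnote{Covering is computed inside $T$, as it is in the proof of Theorem 1 in Kuvalekar (2023). The compromise core of the market is $\C(\W)$.}
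\end{definition}

Put $D_T(\mu):=\{\mu\}\cup\{\lambda\in T:\mu\rhd\lambda\}$. In this notation, the definition reads
\begin{equation}\label{eq:cover}
\nu\text{ covers }\mu\text{ in }T\iff \nu\text{ dominates every member of }D_T(\mu).
\end{equation}

\begin{proposition}\label{prop:nonempty}
If $T\subseteq\W$ is nonempty, so is $\C(T)$.
\end{proposition}

\begin{proof}
Take $\mu\in T$ that dominates the largest number, say $k$, of members of $T$. Then $D_T(\mu)$ has $k+1$ members, so no member of $T$ dominates them all.
\end{proof}

\section{Normative Foundations of the Compromise Core}

A \emph{refinement} $\G$ assigns to each nonempty $T\subseteq\W$ a nonempty set $\G(T)\subseteq T$. Call a nonempty $T$ a \emph{chain} if $\rhd$ is a strict linear order on it. The \emph{top} of a chain is the member that dominates all the others. Kuvalekar's axioms ask the following of every nonempty $T\subseteq\W$ and every $\mu\in T$.

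\begin{description}
\item[Include the Maximal Element (IM).] If no member of $T$ dominates $\mu$, then $\mu\in\G(T)$. If $T$ is a chain, then $\G(T)$ consists of its top alone.

\item[Exclude the Bottom (EB).] If $\mu$ is dominated by a member of $T$ and dominates no member of $T$, then $\mu\notin\G(T)$.

\item[Expansion from Triples (ET).] If there is $\nu\in T$ such that $\mu\notin\G(\{\mu,\nu,\lambda\})$ for every $\lambda\in T$, then $\mu\notin\G(T)$.
\end{description}

The matchings $\mu,\nu,\lambda$ in ET need not be distinct. I use this axiom in its equivalent contrapositive form:
\begin{equation}\label{eq:ET}
\mu\in\G(T)\text{ and }\nu\in T\implies \mu\in\G(\{\mu,\nu,\lambda\})\text{ for some }\lambda\in T.
\end{equation}

\begin{theorem}[Kuvalekar, 2023, Theorem 1]\label{thm:main}
Let $\W$ be the weak core of a finite market with its dominance relation $\rhd$, or any other finite set with an asymmetric relation $\rhd$. Then $\C$ is a refinement that obeys IM, EB and ET. Every refinement $\G$ that obeys these axioms has $\G(T)\subseteq\C(T)$ for all nonempty $T\subseteq\W$. Thus $\C$ is the largest refinement that obeys them.
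\end{theorem}

The proof is in the Appendix.

\section{Related Literature}\label{sec:lit}

The closest work is Kuvalekar (2023), which contains the only earlier proof of Theorem~\ref{thm:main} that I know. The theorem is his, and so is the plan of passing to triples by ET and applying EB and IM there. The two proofs differ in three places.

First, he verifies ET by contradiction, separating the case in which the rival dominates the given matching from those in which it does not. Under (\ref{eq:cover}), one direct argument handles every rival. Second, he obtains $\G\subseteq\C$ by excluding a covered matching from each triple in turn. He treats two-element sets separately, and then sorts the triples by how the third matching is ranked against the covered one. My argument is a contrapositive of his. Because it starts from a chosen matching, it meets only one triple, and the axioms dictate the two comparisons needed there. Third, he derives nonemptiness, without which $\C$ would not be a refinement, from a lemma that covering is transitive and antisymmetric. The count in Proposition~\ref{prop:nonempty} replaces that lemma.

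The tools come from social choice theory, where uncovered sets go back to Fishburn (1977) and Miller (1980). Bordes (1983) and Duggan (2013) treat relations with ties. Negating (\ref{eq:cover}) gives a form of the familiar two-step principle for uncovered sets; see Miller (1980), Shepsle and Weingast (1984) and Duggan (2013). The proof of Proposition~\ref{prop:nonempty} is the maximum-score argument for the existence of kings in tournaments, due to Landau (1953).

Uncovered sets have also been characterized by other axioms, for example by Moulin (1986) and Lombardi (2008) for tournaments, and by Brandt and Dong (2022) in the presence of ties. Kuvalekar points out that ET resembles a consistency axiom of Nishimura (2018).

\section{Conclusion}

Both halves of the characterization come down to finding one witness against one rival. For an uncovered matching, the witness supplies the triple that ET asks for. For a dominated matching that a refinement keeps, the triple given by ET supplies the witness. The same proof applies to any other asymmetric notion of dominance on a finite set of matchings.

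\begin{thebibliography}{99}

\bibitem{bordes} Bordes, G. (1983). On the possibility of reasonable consistent majoritarian choice: Some positive results. \emph{Journal of Economic Theory} 31, 122--132.

\bibitem{brandtdong} Brandt, F. and C. Dong (2022). On locally rationalizable social choice functions. arXiv:2204.05062.

\bibitem{duggan} Duggan, J. (2013). Uncovered sets. \emph{Social Choice and Welfare} 41, 489--535.

\bibitem{fishburn} Fishburn, P. C. (1977). Condorcet social choice functions. \emph{SIAM Journal on Applied Mathematics} 33, 469--489.

\bibitem{kuvalekar} Kuvalekar, A. (2023). Matching with incomplete preferences. arXiv:2212.02613. First posted December 2022; version of October 2023.

\bibitem{landau} Landau, H. G. (1953). On dominance relations and the structure of animal societies: III. The condition for a score structure. \emph{Bulletin of Mathematical Biophysics} 15, 143--148.

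\bibitem{lombardi} Lombardi, M. (2008). Uncovered set choice rules. \emph{Social Choice and Welfare} 31, 271--279.

\bibitem{mauleon} Mauleon, A., V. Vannetelbosch and W. Vergote (2011). Von Neumann--Morgenstern farsightedly stable sets in two-sided matching. \emph{Theoretical Economics} 6, 499--521.

\bibitem{miller} Miller, N. R. (1980). A new solution set for tournaments and majority voting: Further graph-theoretical approaches to the theory of voting. \emph{American Journal of Political Science} 24, 68--96.

\bibitem{moulin} Moulin, H. (1986). Choosing from a tournament. \emph{Social Choice and Welfare} 3, 271--291.

\bibitem{nishimura} Nishimura, H. (2018). The transitive core: Inference of welfare from nontransitive preference relations. \emph{Theoretical Economics} 13, 579--606.

\bibitem{shepsle} Shepsle, K. A. and B. R. Weingast (1984). Uncovered sets and sophisticated voting outcomes with implications for agenda institutions. \emph{American Journal of Political Science} 28, 49--74.

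\end{thebibliography}

\appendix
\section{Appendix}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:nonempty}, $\C$ is a refinement. I use covering in the form (\ref{eq:cover}) and ET in the form (\ref{eq:ET}).

\medskip
\noindent\emph{$\C$ obeys IM and EB.} A matching undominated in $T$ is uncovered in $T$. The top of a chain $T$ is undominated, so it lies outside $D_T(\mu)$ for every other $\mu\in T$, and therefore covers $\mu$. This gives IM. If $\mu$ dominates nothing in $T$, then $D_T(\mu)=\{\mu\}$, so any member of $T$ that dominates $\mu$ covers it. This gives EB.

\medskip
\noindent\emph{$\C$ obeys ET.} Let $\mu\in\C(T)$ and $\nu\in T$. Some $\lambda\in D_T(\mu)$ is not dominated by $\nu$. To cover $\mu$ in $\{\mu,\nu,\lambda\}$, a member of this set must dominate both $\mu$ and $\lambda$. Neither $\mu$ nor $\lambda$ dominates itself, and $\nu$ does not dominate $\lambda$. Hence $\mu\in\C(\{\mu,\nu,\lambda\})$.

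\medskip
\noindent\emph{The axioms imply $\G\subseteq\C$.} Let $\mu\in\G(T)$. Only a matching that dominates $\mu$ could cover it, so take any $\nu\in T$ with $\nu\rhd\mu$.
\begin{itemize}
\item By ET, $\mu\in\G(\{\mu,\nu,\lambda\})$ for some $\lambda\in T$.
\item By EB, $\mu$ dominates a member of $\{\mu,\nu,\lambda\}$. Asymmetry rules out $\mu$ and $\nu$, so $\mu\rhd\lambda$.
\item By IM, $\{\mu,\nu,\lambda\}$ is not a chain with top $\nu$, because $\mu\neq\nu$ is chosen from it. Since $\nu\rhd\mu\rhd\lambda$, it follows that $\nu$ does not dominate $\lambda$.
\end{itemize}
Thus $\nu$ does not cover $\mu$ in $T$, and so $\mu\in\C(T)$.
\end{proof}

\end{document}
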